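\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\FD}{\mathcal{F}_{\mathrm{DSNN}}}
\newcommand{\NN}{\mathrm{NN}}

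\title{\bf A Short Proof of the Prediction Error Bound for Depth-Separable Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Zhu and Li bound the prediction error of a depth-separable neural network fitted to a weakly dependent mixed-frequency time series. Their proof imports an approximation theorem for deep ReLU networks and Rio's concentration inequality. This paper gives a short proof that uses neither. Dependence is handled by one product martingale, and the approximating network is built from one triangle wave. The argument covers every choice of depths and widths allowed in the theorem. It also gives a sharper bound, which matches the rate for independent data up to logarithms when the dependence coefficients are bounded.
\end{abstract}

\noindent{\it Keywords:} least squares estimation; martingale; mixed-frequency data; ReLU network; weak dependence.

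\section{Introduction}\label{sec:intro}

Quarterly economic variables are often forecast from monthly and daily indicators, which must first be brought to a common frequency. Classical methods do this linearly, by stacking \citep{ghysels16} or by lag polynomials \citep{ghysels07}. \citet{wzl}, henceforth WZL, use a shared ReLU network for each of two alignment steps and a third network for the forecast. Their main result, Theorem 1, bounds the prediction error of this Depth-Separable Neural Network (DSNN) under $\theta_\infty$-weak dependence. We know of no proof other than theirs, which draws on two lines of work.
\begin{enumerate}
\item[(i)] \textbf{Approximation.} Networks of depth $L$ and width $w$ approximate a $p$-smooth function of $d$ variables at the rate $(Lw)^{-2p/d}$, up to logarithms \citep{yarotsky18,kohler21,lu21,fan24}. \citet{nagler26} gives the sharp rate with bounded parameters. These constructions rest on the bit extraction of \citet{bartlett98}. Derivatives of the approximant are controlled by \citet{hon22} and \citet{yang23}, and a product of modified spectral norms by \citet{shi26} when $p>d/2+1$.
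\item[(ii)] \textbf{Concentration.} The inequality of \citet{rio00} gives estimation errors of order $T^{-1/2}$ under $\theta_\infty$-weak dependence. To reach the order $T^{-1}$, \citet{alquier13} assume uniform mixing. Fast rates are also known under geometric $\mathcal{C}$-mixing \citep{hang17} and under a bound on a dependency matrix \citep{ziemann22}.
\end{enumerate}
WZL import Proposition 3.4 of \citet{fan24} from the first line and Rio's inequality from the second. To connect them, they (a) rewrite the DSNN as one large network and cover it, (b) derive and integrate a two-sided uniform tail bound, and (c) balance the errors, taking the three depths to be of the same order.

This paper simplifies the proof in three ways. First, least squares needs only a lower bound on the empirical error. That error is a sum of nonnegative terms, whose lower tail follows in a few lines from a product martingale (Lemma \ref{lem:tail}). This replaces Rio's inequality and step (b). Secondly, the three stages are covered separately (Lemma \ref{lem:net}), which removes the rewriting in (a) and the restriction in (c). Finally, the approximating network is built directly (Lemma \ref{lem:approx}). Taylor coefficients are read off the orbits of a triangle wave, so no bits are encoded or decoded, and the same wave multiplies and localizes. Apart from elementary inequalities, the proof uses only Taylor's theorem and Hoeffding's lemma.

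One hypothesis needs care. WZL define the estimator over all networks of a given architecture, and assume separately that the products of spectral norms are bounded. We prove their theorem with this assumption placed on the fitted networks. If it is read as a constraint on the minimization, the statement is false in general (Remark \ref{rem:reading}). We therefore also prove the bound for a Lipschitz-constrained estimator, which needs no assumption on the fit.

Section \ref{sec:method} recalls the model, Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix. We write $[k]=\{1,\ldots,k\}$ and $\sigma(x)=\max\{x,0\}$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. Lipschitz constants are Euclidean unless stated otherwise. The relation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{Methodology}\label{sec:method}

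\subsection{Data and Model Settings}

Each low-frequency period contains $Q$ medium-frequency periods, and each of these contains $S$ high-frequency periods. The vector $\bx[t]$ collects the observations of period $t$: the response $\by[t]\in\R^{d_0}$ and the values of $d_1$ low-, $d_2$ medium- and $d_3$ high-frequency series. With $\bX_t=(\bx[t-1],\ldots,\bx[t-K])$, the model is
\begin{equation}\label{eq:model}
\by[t]=m_0(\bX_t)+\beps[t].
\end{equation}
The errors are i.i.d.\ with mean zero, and $\beps[t]$ is independent of the $\sigma$-field $\cA_t$ generated by $\{\bx[s]:s<t\}$. We observe $\bx[1],\ldots,\bx[T]$, where $T>K$.

\subsection{Depth-Separable Neural Network (DSNN)}

Fix factor dimensions $r_1,r_2$, and put $D_1=Qd_3$, $D_2=d_2+r_1d_3$ and $D_3=d_0+d_1+r_2D_2$. Consider maps $g_1:\R^S\to\R^{r_1}$, $g_2:\R^Q\to\R^{r_2}$ and $g_3:\R^{KD_3}\to\R^{d_0}$, with input and output dimensions denoted by $d_{\mathrm{in},j}$ and $d_{\mathrm{out},j}$. Their depth-separable composition is
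\begin{equation}\label{eq:stages}
g_3*g_2*g_1=G_3\circ G_2\circ G_1 .
\end{equation}
At each lag, $G_1$ applies $g_1$ to the $D_1$ blocks of $S$ high-frequency values, and $G_2$ applies $g_2$ to the $D_2$ resulting blocks of $Q$ medium-frequency values. Both leave the other coordinates unchanged, and $G_3=g_3$. The blocks are disjoint, so $G_j$ is $\Lambda$-Lipschitz whenever $g_j$ is and $\Lambda\ge1$.

A DSNN is such a composition of three ReLU networks. Its empirical and population risks are
\[
\cR_T(m)=\frac1{T-K}\sum_{t=K+1}^T\|\by[t]-m(\bX_t)\|_2^2,\qquad \cR(m)=\E\|\by[t]-m(\bX_t)\|_2^2 .
\]
A least squares estimator (LSE) over a class is a measurable minimizer of $\cR_T$ over that class. We allow an optimization error of $1/T$, so the minimum need not be attained. Put $\cE_T(m)=\cR_T(m)-\cR_T(m_0)$ and $\cE(m)=\cR(m)-\cR(m_0)$. By \eqref{eq:model}, $\cE(m)=\E\|(m-m_0)(\bX_t)\|_2^2$.

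\section{Theoretical Properties}\label{sec:theory}

This section gives an approximation bound and a one-sided generalization bound, and combines them in Theorem \ref{thm:main}. Definitions \ref{def:dsnn}--\ref{def:theta} and the two assumptions are those of WZL.

\begin{definition}[The DSNN class]\label{def:dsnn}
A ReLU network of depth $L$ and width $w$ is a map $\varphi_{L+1}\circ\sigma\circ\varphi_L\circ\cdots\circ\sigma\circ\varphi_1$, where $\varphi_l(\bx)=\mathbf W_l\bx+\mathbf b_l$ and each hidden layer has $w$ neurons. Its weights are the entries of the $\mathbf W_l$. The class $\FD$ consists of all $g_{3,\NN}*g_{2,\NN}*g_{1,\NN}$ in which $g_{j,\NN}$ has depth $L_j$ and width $w_j$.
\end{definition}

\begin{definition}[Hierarchical composition model]\label{def:hcm}
Let $p=r+s$ with an integer $r\ge0$ and $0<s\le1$. A function is $(p,C)$-smooth if its partial derivatives of order $r$ exist and are $s$-H\"older with constant $C$. Fix a nonempty bounded set $\mathcal P\subset[1,\infty)\times\{1,2,\ldots\}$. The functions of level $0$ are the coordinates. A function of level $l$ is $\phi(f_1,\ldots,f_{\tilde d})$, where the $f_i$ have level $l-1$ and $\phi:\R^{\tilde d}\to\R$ is $(p,C)$-smooth for some $(p,\tilde d)\in\mathcal P$.
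\end{definition}

Throughout, $m_0=g_3*g_2*g_1$, where every component of $g_j$ has level $l_j$, and $\gamma^*=\min_{(p,\tilde d)\in\mathcal P}p/\tilde d$. Since $p\ge1$, each $\phi$ is Lipschitz on bounded sets, and so is $m_0$.

\begin{assumption}[Boundedness]\label{as:bound}
(i) $\|\bx[t]\|_2\le U_x$ for a constant $U_x>0$. (ii) $m_0$ is bounded. (iii) The layers of $g_{j,\NN}$ satisfy $\max\{\|\mathbf W_{j,l}\|_2,\|\mathbf b_{j,l}\|_2\}<U_{j,l}$, where $\prod_{l=1}^{L_j+1}U_{j,l}\le M_j$ for constants $M_j$, $j\in[3]$.
\end{assumption}

Let $\cX$ be the product of $K$ closed balls of radius $U_x$ about the origin, so that $\bX_t\in\cX$. Put $\|f\|_\infty=\sup_{\bx\in\cX}\max_i|f_i(\bx)|$. For $\bar L_j,\bar w_j\ge3$, the architecture is
\begin{equation}\label{eq:arch}
L_j=c_2\lceil\bar L_j\log\bar L_j\rceil,\qquad w_j=c_3d_{\mathrm{out},j}\lceil\bar w_j\log\bar w_j\rceil,\qquad N_j=\bar L_j\bar w_j .
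\end{equation}
Here $c_2,c_3$ are fixed integers, large enough in terms of $\max_jl_j$ and $\sup_{\mathcal P}\max\{p,\tilde d\}$. As in the proof of WZL, other constants may depend on the dimensions, on $m_0$ and on the fixed bounds in the hypotheses. They never depend on $T$, $\bar L_j$, $\bar w_j$, or on the quantities $\nu_0$ and $\theta_{\infty,T}$ below.

\begin{proposition}[Approximation error bound]\label{prop:approx}
There is a nonrandom $m^\dagger\in\FD$ with
\[
\|m^\dagger-m_0\|_\infty\le c_1\sum_{j=1}^3N_j^{-2\gamma^*},
\]
whose $j$-th network is $O(1)$-Lipschitz and has weights of size at most $N_j^{O(1)}$. The constant $c_1$ depends only on $U_x$, $\mathcal P$, the $l_j$, and bounds for the H\"older norms of the functions $\phi$ on a fixed cube.
\end{proposition}

We next turn to the dependence in the data.

\begin{definition}[$\theta_{\infty,k}$-weak dependence]\label{def:theta}
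For a bounded stationary process, let
\[
\theta_{\infty,k}=\sup_{f,\ 0<j_1<\cdots<j_k}\operatorname*{ess\,sup}\Big|\E\big[f(\bx[j_1],\ldots,\bx[j_k])\mid\cA_1\big]-\E f(\bx[j_1],\ldots,\bx[j_k])\Big|,
\]
where $f$ ranges over the real functions that are $1$-Lipschitz for the metric $\sum_{i=1}^k\|\bx_i-\bx_i'\|_2$.
\end{definition}

\begin{assumption}[Stationarity and weak dependence]\label{as:dep}
$\{\bx[t]\}$ is stationary and ergodic, with $\theta_{\infty,k}<\infty$ for every $k$.
\end{assumption}

The coefficients are nondecreasing in $k$. Put $C_\theta=(\theta_{\infty,T}+U_x)^2$. For a constant $\Lambda\ge1$, let $\cF_\Lambda$ be the set of $m\in\FD$ with $\|m(\mathbf 0)\|_2\le\Lambda$ that can be represented by three $\Lambda$-Lipschitz networks with weights in $[-T^\Lambda,T^\Lambda]$. The biases are unrestricted.

\begin{proposition}[Generalization error bound]\label{prop:gen}
Under Assumptions \ref{as:bound}(i) and \ref{as:dep}, if $w_j\le T^\Lambda$ for $j\in[3]$, then
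\[
\E\sup_{m\in\cF_\Lambda}\big\{\cE(m)-8\cE_T(m)\big\}\le c_4\sqrt{C_\theta}\,\frac{\log T}{T}\sum_{j=1}^3(L_jw_j)^2 .
\]
\end{proposition}

The factor $8$ costs only a constant in the final bound. In return, the right side is of order $1/T$ in the sample size and has no free parameter to optimize.

\begin{theorem}[Prediction error bound]\label{thm:main}
Let Assumptions \ref{as:bound}(i)--(ii) and \ref{as:dep} hold. For $\nu_0\in(0,1]$, put $\rho=\log^5(T)/T^{\nu_0}$ and $\beta=2\gamma^*/(2\gamma^*+1)$. Take any architecture \eqref{eq:arch} with
\begin{equation}\label{eq:size}
N_1^{4\gamma^*+2}\asymp\frac{r_1r_2d_0M_2^2M_3^2}{D_1\rho},\qquad
N_2^{4\gamma^*+2}\asymp\frac{r_2d_0M_3^2}{D_2\rho},\qquad
N_3^{4\gamma^*+2}\asymp\frac{d_0}{\rho}.
\end{equation}
Let $\widehat m_T$ be either
\begin{enumerate}
\item[(a)] an LSE over $\FD$ whose networks satisfy Assumption \ref{as:bound}(iii), or
\item[(b)] an LSE over $\cF_\Lambda$, for a sufficiently large constant $\Lambda$.
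\end{enumerate}
Put $C_D=r_1r_2d_0\bar D^{2\gamma^*}\max\{M_2^2,1\}\max\{M_3^2,1\}$ with $\bar D=\max\{D_1,D_2\}$. Then
\begin{align}
\E\big[\cR(\widehat m_T)-\cR(m_0)\big]
&\le\Big(c_*C_D^{\frac1{2\gamma^*+1}}+c_6\sqrt{C_\theta}\,T^{\nu_0-1}\Big)\rho^\beta\label{eq:sharp}\\
&\le c_5C_D^{\frac1{2\gamma^*+1}}\left(\frac{\log^5T}{T^{\nu_0}}\right)^{\frac{2\gamma^*}{2\gamma^*+1}}+2C_\theta T^{\nu_0-1}\label{eq:wzl}
\end{align}
for constants $c_*,c_5,c_6$. In particular, $\nu_0=(2\gamma^*+1)/(4\gamma^*+1)$ gives
\begin{equation}\label{eq:wzl2}
\E\big[\cR(\widehat m_T)-\cR(m_0)\big]\le\Big[c_5C_D^{\frac1{2\gamma^*+1}}(\log T)^{\frac{10\gamma^*}{2\gamma^*+1}}+2C_\theta\Big]T^{-\frac{2\gamma^*}{4\gamma^*+1}}.
\end{equation}
\end{theorem}

Case (a) with \eqref{eq:wzl} and \eqref{eq:wzl2} is Theorem 1 of WZL. It uses only the error bound in Proposition \ref{prop:approx}, so a reader content to quote an approximation theorem, as WZL do, may skip the proof of Lemma \ref{lem:approx}. The constant $c_*$ depends only on $c_1,\gamma^*,M_2,M_3$ and the constants in \eqref{eq:size}. The proof shows that $c_5$ can be replaced by $c_*+c_6^2\rho^\beta/8$, so $C_D$ carries the dimension dependence of the leading term as $T\to\infty$.

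\begin{remark}\label{rem:fast}
If $\sup_k\theta_{\infty,k}<\infty$, then \eqref{eq:sharp} with $\nu_0=1$ gives the rate $(\log^5T/T)^{2\gamma^*/(2\gamma^*+1)}$. Up to logarithms, this is the rate for independent data \citep{kohler21}. Thus the smaller exponent in \eqref{eq:wzl2} is not forced by temporal dependence.
\end{remark}

\begin{remark}\label{rem:reading}
Suppose instead that the minimization is restricted to the class $\cF$ of DSNNs satisfying Assumption \ref{as:bound}(iii). The same proof gives
\[
\E\,\cE(\widehat m_T)\le8\inf_{m\in\cF}\cE(m)+c_6\sqrt{C_\theta}\,T^{\nu_0-1}\rho^\beta .
\]
Hence \eqref{eq:wzl} holds whenever $\cF$ approximates $m_0$ at the rate of Proposition \ref{prop:approx}. This does not follow from the result of \citet{fan24}, whose networks have no norm constraints. Section \ref{app:example} gives one $m_0$ for which \eqref{eq:wzl} fails under this reading, for every choice of the constants $M_j$.
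\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}

The prediction error bound for the DSNN follows from an explicit approximant, a parameter grid and a martingale inequality. The stochastic argument uses the networks only through their boundedness, Lipschitz constants and covering numbers. It therefore gives fast rates under $\theta_\infty$-weak dependence for other bounded Lipschitz classes in model \eqref{eq:model}.

Two questions remain. The first is which targets can be approximated at the rate of Proposition \ref{prop:approx} under a fixed product of spectral norms. The second is whether Proposition \ref{prop:gen} extends to misspecified models, where the errors are no longer martingale differences.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theHsection}{appendix.\arabic{section}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
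\begin{center}{\Large\bf Appendix}\end{center}

Section \ref{app:main} derives the main results from three lemmas, which are proved in Section \ref{app:lemmas}. Section \ref{app:example} contains the example for Remark \ref{rem:reading} and is not used in the proofs.

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Proposition \ref{prop:approx}}

\begin{proof}
The function $m_0$ is evaluated by applying finitely many smooth functions $\phi$ in $l_1+l_2+l_3$ successive levels. Choose $b$ so that all their arguments lie in $[-b,b]$ when the input lies in $\cX$, and let $\kappa$ clip each coordinate to $[-b,b]$. Replace each $\phi$ occurring in $g_j$ by $\tilde\phi\circ\kappa$, where $\tilde\phi$ comes from Lemma \ref{lem:approx}, rescaled to $[-b,b]^{\tilde d}$, with $(\ell,w)=(\lceil\bar L_j\rceil,\lceil\bar w_j\rceil)$. If $\bu$ is the true argument of $\phi$ and $\tilde\bu$ is the computed one, then
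\[
|\tilde\phi(\kappa\tilde\bu)-\phi(\bu)|\le|(\tilde\phi-\phi)(\kappa\tilde\bu)|+|\phi(\kappa\tilde\bu)-\phi(\bu)|\lesssim N_j^{-2\gamma^*}+\max_i|\tilde u_i-u_i| .
\]
Induction over the levels gives the error bound.

Each component of $g_j$ involves a bounded number of functions $\phi$. Running the components in parallel gives an $O(1)$-Lipschitz network of depth $O(\bar L_j\log\bar L_j)$, width $O(d_{\mathrm{out},j}\bar w_j)$ and weights $N_j^{O(1)}$. Pad it to the size \eqref{eq:arch} with zero neurons and the identity $x=\sigma(x)-\sigma(-x)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gen}}

The split into a lower tail and an offset noise term follows \citet{liang15} and \citet{ziemann22}.

\begin{proof}
Fix $m\in\cF_\Lambda$, and put $n=T-K$, $\mu=\cE(m)$,
\[
h_t=\|(m-m_0)(\bX_t)\|_2^2,\qquad \zeta_t=\big\langle\beps[t],(m-m_0)(\bX_t)\big\rangle .
\]
Then $h_t$ is $\cA_t$-measurable, $\E h_t=\mu$, and $n\cE_T(m)=\sum_t(h_t-2\zeta_t)$, with sums over $K<t\le T$. On $\cX$, the function $\|m-m_0\|_2^2$ is bounded by $c$ and is $c$-Lipschitz, for a constant $c$ common to all $m\in\cF_\Lambda$. Extend it to the whole space by projecting onto $\cX$. By \eqref{eq:model}, $\|\beps[t]\|_2\le b$ for a constant $b$. Set
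\[
a=Kc(1+\theta_{\infty,T})+8b^2\lesssim\sqrt{C_\theta}.
\]

For $K\le t\le T$, consider $\sum_{s=t+1}^T(h_s-\mu)$. The terms with $s<t+K$ contribute at most $Kc$ in absolute value. The others form a centered function of $\bx[t],\ldots,\bx[T-1]$. Each of these vectors enters at most $K$ terms, so this function is $Kc$-Lipschitz in the metric of Definition \ref{def:theta}. By stationarity, the conditional mean of the whole sum given $\cA_t$ is at most $Kc(1+\theta_{\infty,T})\le a$ in absolute value. Lemma \ref{lem:tail} gives
\begin{equation}\label{eq:design}
\E\exp\Big\{\frac1a\Big(\frac{n\mu}4-\sum_th_t\Big)\Big\}\le\frac43 .
\end{equation}

Hoeffding's lemma states that $\E e^{\xi}\le e^{v^2/2}$ if $\E\xi=0$ and $|\xi|\le v$. Given $\cA_t$, the variable $\zeta_t$ is centered and $|\zeta_t|\le b\sqrt{h_t}$. Hence $\E[e^{4\zeta_t/a}\mid\cA_t]\le e^{8b^2h_t/a^2}\le e^{h_t/a}$. Since $\zeta_t$ is $\cA_{t+1}$-measurable, successive conditioning gives
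\begin{equation}\label{eq:noise}
\E\exp\Big\{\frac1a\sum_t(4\zeta_t-h_t)\Big\}\le1 .
\end{equation}

Let $Z(m)=\cE(m)-8\cE_T(m)$. The exponents in \eqref{eq:design} and \eqref{eq:noise} add up to $nZ(m)/(4a)$, so $\E e^{nZ(m)/(8a)}\le2$ by the Cauchy--Schwarz inequality. Let $\mathcal N$ be the net of Lemma \ref{lem:net}. Since $|Z(m)-Z(m')|\lesssim\|m-m'\|_\infty$ on $\cF_\Lambda$, Jensen's inequality gives
\[
\E\sup_{m\in\cF_\Lambda}Z(m)\le\frac{8a}n\log\sum_{m\in\mathcal N}\E e^{nZ(m)/(8a)}+O(1/T)\le\frac{8a}n\log(2|\mathcal N|)+O(1/T).
\]
The result follows because $n\ge T/(K+1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
By \eqref{eq:size}, $N_j^2\asymp\rho^{\beta-1}\lesssim T$. Hence $w_j\le T^\Lambda$ and $m^\dagger\in\cF_\Lambda$ for a large constant $\Lambda$.

In case (a), $\widehat m_T$ also lies in $\cF_\Lambda$ for large $\Lambda$. Indeed, its $j$-th network is $M_j$-Lipschitz. By homogeneity of $\sigma$, we may divide each hidden matrix by $U_{j,l}$, rescale the biases and move the factors to the last layer. All weights are then at most $\max\{1,M_j\}$ in size. Comparison with the zero network gives $\cR_T(\widehat m_T)\le U_x^2+1$, so $\|\widehat m_T(\bX_t)\|_2\le2U_x+1$ for some $t$. The Lipschitz bound then gives $\|\widehat m_T(\mathbf 0)\|_2\lesssim1$.

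In both cases $\cE_T(\widehat m_T)\le\cE_T(m^\dagger)+1/T$, and $\E\,\cE_T(m^\dagger)=\cE(m^\dagger)$. Proposition \ref{prop:gen} and $L_jw_j\lesssim N_j\log^2T$ therefore give
\begin{equation}\label{eq:oracle}
\E\,\cE(\widehat m_T)\le8\cE(m^\dagger)+c_6\sqrt{C_\theta}\,\frac{\log^5T}{T}\rho^{\beta-1}=8\cE(m^\dagger)+c_6\sqrt{C_\theta}\,T^{\nu_0-1}\rho^\beta .
\end{equation}
This step works for any nonrandom competitor in the class over which $\cR_T$ is minimized, which proves the inequality in Remark \ref{rem:reading}. By Proposition \ref{prop:approx} and \eqref{eq:size},
\[
8\cE(m^\dagger)\le24c_1^2d_0\sum_{j=1}^3N_j^{-4\gamma^*}\le c_*d_0^{1-\beta}\bar D^\beta\rho^\beta\le c_*C_D^{\frac1{2\gamma^*+1}}\rho^\beta .
\]
This proves \eqref{eq:sharp}. Next, $c_6\sqrt{C_\theta}\rho^\beta\le2C_\theta+c_6^2\rho^{2\beta}/8$, and $\rho\lesssim1$ because $N_3\ge9$. Together with $T^{\nu_0-1}\le1\le C_D$, this gives \eqref{eq:wzl}. Substituting the stated $\nu_0$ gives \eqref{eq:wzl2}.
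\end{proof}

\section{Auxiliary Lemmas}\label{app:lemmas}

The first lemma combines known devices. Multiplication by sawtooth functions is due to \citet{yarotsky17}, with a wide version in \citet{lu21}. Gluing shifted local approximants while controlling derivatives is as in \citet{yang23}. Storing data in the orbit of an expanding map, used here in place of bit extraction, appears in \citet{piantadosi18}.

\begin{lemma}[Approximation of one smooth function]\label{lem:approx}
Let $\phi:\R^d\to\R$ be $(p,C)$-smooth with $p\ge1$. Let $\ell,w\ge3$ be integers and $N=\ell w$. There is a ReLU network $\tilde\phi$ of depth $O(\ell\log\ell)$, width $O(w)$ and weights $N^{O(1)}$ which, on $[0,1]^d$, is $O(1)$-Lipschitz and satisfies $|\tilde\phi-\phi|\lesssim N^{-2p/d}$. The constants in the depth and width depend only on upper bounds for $p$ and $d$.
\end{lemma}

\begin{proof}
Call a map \emph{admissible} if a network of this size computes it on the domain in question. Absolute values and clipping are admissible, and values can be carried through layers by $x=\sigma(x)-\sigma(-x)$. Thus we may compose, add or run in parallel a bounded number of admissible maps, and evaluate a long sum term by term with a running total.

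Let $n=\lceil N^{2/d}\rceil\ge2$, and let $R=w^k$ be the least power of $w$ with $R\ge(n+2)^p$. Then $R=N^{O(1)}$ and $k=O(\log\ell)$. Define the triangle waves
\[
\psi(x)=\operatorname{dist}(x,2\mathbb Z),\qquad \psi_q(x)=\psi(qx).
\]
For positive integers $q,q'$ we have $\psi_q\circ\psi_{q'}=\psi_{qq'}$. On $[0,1]$, $\psi_w$ has $w$ linear pieces and takes one layer of width $w$, so $\psi_R$ takes $k$ such layers. Hence $\psi(x)=\psi_R(|x|/R)$ is admissible on $[-R,R]$.

\medskip\noindent\textbf{Step 1: products.}
Let $\chi(x)=x(1-x)$. In $P=\chi-w^{-2}\chi\circ\psi_w$ the quadratic terms cancel, so $P$ has $w$ linear pieces on $[0,1]$. The telescoping sum
\[
\sum_{i=0}^{k-1}w^{-2i}P\circ\psi_{w^i}=\chi-R^{-2}\chi\circ\psi_R
\]
is therefore admissible on $[0,1]$. So the even function $\mathrm{sq}(x)=x^2+R^{-2}\chi(\psi_R(x))$ is admissible on $[-1,1]$. For a constant $b$, the map
\[
(u,v)\mapsto b^2\Big\{\mathrm{sq}\Big(\frac{u+v}{2b}\Big)-\mathrm{sq}\Big(\frac{u-v}{2b}\Big)\Big\},\qquad |u|,|v|\le b,
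\]
vanishes when $uv=0$. Its difference from $uv$ has supremum and Lipschitz constant $O(1/R)$. Use it for each multiplication in the fixed polynomial
\[
\Pi(\bu,\bv,\bx)=u_1\cdots u_d\sum_{|\alpha|<p}v_\alpha\bx^\alpha ,
\]
each time with a constant $b$ that bounds the two arguments. On any fixed cube, this gives an admissible $\tilde\Pi$ that vanishes whenever some $u_i=0$. By induction on the number of multiplications, $\tilde\Pi-\Pi$ has supremum and Lipschitz constant $O(1/R)$ there.

\medskip\noindent\textbf{Step 2: tables.}
Given $O(N^2)$ numbers $v_0,v_1,\ldots\in[0,1]$, we construct an admissible map $\R\to[0,1]$ that sends each index $i$ to within $1/R$ of $v_i$. Write
\[
i=((i_1w+i_2)w+i_3)\ell+i_4,\qquad 0\le i_1\lesssim\ell,\quad 0\le i_2,i_3<w,\quad 0\le i_4<\ell,
\]
and set missing entries to zero. Starting with $i_1$, the digits are computed from the integer identity $\lfloor i/q\rfloor=\sum_{j\ge1}\{\sigma(i-jq+1)-\sigma(i-jq)\}$. Each needs $O(\ell)$ terms in series or $w$ terms in parallel, so the digits are admissible.

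The wave $\psi_R$ maps each interval $[j/R,(j+1)/R]$ onto $[0,1]$. Thus every point of $[0,1]$ has a preimage in $[0,1]$ within $1/R$ of any prescribed $v_i$. Choosing preimages backward from $i_4=\ell-1$, we find $a_{i_1i_2i_3}\in[0,1]$ whose iterates satisfy
\[
|\psi_R^{\circ i_4}(a_{i_1i_2i_3})-v_i|\le1/R\qquad\text{for all }0\le i_4<\ell .
\]
The starting point and then the iterate are selected by the identities
\begin{align*}
a_{i_1i_2i_3}&=\sum_{j_1}\sum_{j_2}\sigma\Big(\sum_{j_3}a_{j_1j_2j_3}\,\sigma(1-|i_3-j_3|)-|i_1-j_1|-|i_2-j_2|\Big),\\
\psi_R^{\circ i_4}(a)&=\sum_{j_4}\sigma\big(\psi_R^{\circ j_4}(a)-|i_4-j_4|\big),\qquad a\in[0,1],
\end{align*}
where each $j_r$ runs over the range of $i_r$. In the first, each of the $O(\ell)$ values of $j_1$ takes three layers of width $O(w)$. In the second, each of the $\ell$ values of $j_4$ takes $k+O(1)$ further layers of width $O(w)$. Both maps are admissible. Clip the output to $[0,1]$.

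\medskip\noindent\textbf{Step 3: gluing.}
The periodic hat function $\eta(x)=\sigma(1-2\psi(x-\frac12))$ vanishes outside $[0,1]+2\mathbb Z$, and its shifts by $0,\frac12,1,\frac32$ sum to one. For $\bs\in\{0,\frac12,1,\frac32\}^d$, let $\bu_\bs(\bx)=(\eta(nx_i+s_i))_{i\in[d]}$, which is admissible on $[0,1]^d$. Let $\eta_\bs$ be the product of its coordinates. Then $\sum_\bs\eta_\bs=1$, and $\eta_\bs$ vanishes outside the disjoint cells
\[
\{\bx\in[0,1]^d:\ n\bx+\bs\in2\mathbf j+[0,1]^d\},\qquad \mathbf j\in\{0,\ldots,n-1\}^d .
\]
On such a cell, $2j_i=nx_i+s_i-\psi(nx_i+s_i)$. Hence an admissible map returns there the cell number $\sum_ij_in^{i-1}<n^d\le2^dN^2$.

For each nonempty cell, expand in monomials the Taylor polynomial of $\phi$ of degree $\lceil p\rceil-1$ at a point of the cell. Its coefficients are $O(1)$, and it is within $O(n^{-p})$ of $\phi$ on the cell. Step 2, after rescaling, gives an admissible $\bv_\bs(\bx)$ that is $O(1)$ everywhere, is constant on each cell, and is there within $O(1/R)$ of these coefficients. Define
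\[
\tilde\phi(\bx)=\sum_\bs\tilde\Pi(\bu_\bs(\bx),\bv_\bs(\bx),\bx).
\]
Then $\tilde\phi-\phi=\sum_\bs e_\bs$, where $e_\bs=\tilde\Pi(\bu_\bs,\bv_\bs,\bx)-\eta_\bs\phi$ is continuous and vanishes outside the cells. On a cell,
\[
e_\bs=(\tilde\Pi-\Pi)(\bu_\bs,\bv_\bs,\bx)+\eta_\bs\Big(\sum_{|\alpha|<p}v_{\bs,\alpha}\bx^\alpha-\phi\Big).
\]
Here $\bv_\bs$ is constant, $\bu_\bs$ and $\eta_\bs$ are $O(n)$-Lipschitz, and the last bracket is $O(n^{-p})$ and $O(1)$-Lipschitz. So $|e_\bs|\lesssim n^{-p}\le N^{-2p/d}$, and its Lipschitz constant on the cell is $O(n/R+n^{1-p}+1)=O(1)$. Cutting a segment at the cell boundaries extends this Lipschitz bound to $[0,1]^d$.
\end{proof}

The next lemma uses the conditional sums from the martingale approximation of \citet{gordin69}, but places them in a product.

\begin{lemma}[Lower tail of a nonnegative sum]\label{lem:tail}
Let $a>0$ and $\mu\in[0,a]$, and let $h_1,\ldots,h_n\in[0,a]$ be adapted to a filtration $(\mathcal B_t)_{t=0}^n$. Suppose that $V_t=\E[\sum_{s=t+1}^n(h_s-\mu)\mid\mathcal B_t]$ satisfies $|V_t|\le a$ for $0\le t\le n$. Then
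\[
\E\exp\Big\{\frac1a\Big(\frac{n\mu}4-\sum_{t=1}^nh_t\Big)\Big\}\le\frac43 .
\]
\end{lemma}

\begin{proof}
Put $u_t=3a-V_t\in[2a,4a]$, so that $u_n=3a$. By the tower property, $\E[u_t-h_t\mid\mathcal B_{t-1}]=u_{t-1}-\mu$. Hence the product
\[
\prod_{t=1}^n\frac{u_t-h_t}{u_{t-1}-\mu}=\frac{u_n}{u_0}\prod_{t=1}^n\frac{1-h_t/u_t}{1-\mu/u_{t-1}}
\]
has mean one. Now use $u_n/u_0\ge3/4$, $\;1-h_t/u_t\ge1-h_t/(2a)\ge e^{-h_t/a}$, and $0<1-\mu/u_{t-1}\le e^{-\mu/(4a)}$.
\end{proof}

The last lemma is the usual discretization of parameters, as in \citet{schmidt20}, applied to each stage. We center the networks first, so that no bound on the biases is needed.

\begin{lemma}[A net for the DSNN class]\label{lem:net}
If $w_j\le T^\Lambda$ for $j\in[3]$, then $\cF_\Lambda$ contains a $(1/T)$-net $\mathcal N$ for $\|\cdot\|_\infty$ with $\log|\mathcal N|\lesssim\log(T)\sum_{j}(L_jw_j)^2$.
\end{lemma}

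\begin{proof}
Subtract from every signal in \eqref{eq:stages} its value when the input of $m$ is $\mathbf 0$. Then $m=m(\mathbf 0)+\bar G_3\circ\bar G_2\circ\bar G_1$, where each $\bar G_j$ is $\Lambda$-Lipschitz and vanishes at $\mathbf 0$. On $\cX$, the inputs of all three maps lie in the ball of radius $\Lambda^2\sqrt KU_x$. Each neuron becomes
\begin{equation}\label{eq:neuron}
u\mapsto\sigma(u+\tau)-\sigma(\tau),
\end{equation}
where $u$ is the weighted sum of the preceding centered layer and $\tau$ is the neuron's preactivation at input $\mathbf 0$. This function vanishes at $u=0$ and is $1$-Lipschitz in each of $u$ and $\tau$.

Each layer amplifies signals and errors by at most $T^{O(1)}$. Put $A_j=T^{cL_j}$ for a large constant $c$. Then $|u|\le A_j$ throughout stage $j$ for inputs in the ball, so clipping each $\tau$ to $[-A_j,A_j]$ changes nothing. Thus $\bar G_j$ is described on the ball by $O(L_jw_j^2)$ numbers in $[-A_j,A_j]$: the weights, and the values $\tau$ in each of the boundedly many copies of $g_{j,\NN}$.

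Suppose that these numbers differ by at most $\delta_j$ for two members of $\cF_\Lambda$. Each layer then adds an error of at most $T^{O(1)}A_j\delta_j$, so the two maps $\bar G_j$ differ by at most $A_j^2\delta_j$ on the ball if $c$ is large. Take $\delta_j=1/(6\Lambda^2TA_j^2)$. By the Lipschitz bounds, the two centered compositions differ by at most $1/(2T)$ on $\cX$.

Partition the range of each parameter of stage $j$ into $T^{O(L_j)}$ intervals of length at most $\delta_j$. Partition the range of each coordinate of $m(\mathbf 0)$ into $O(T)$ intervals of length at most $1/(2T)$. One member of $\cF_\Lambda$ from each occupied box gives the net.
\end{proof}

\section{Additional Results for Assumption \ref{as:bound}(iii)}\label{app:example}

Norm constraints are known to limit what ReLU networks can express \citep{anil19}. We show that \eqref{eq:wzl} can fail for every fixed $M_1,M_2,M_3$ if the minimization is restricted to the class $\cF$ of Remark \ref{rem:reading}. Let $H$ be the Sobolev space $H^{5/4}(0,1)$. We use the theorem of \citet{bourdaud91} that $\|\sigma\circ u\|_{H^s}\lesssim\|u\|_{H^s}$ for $0\le s<3/2$; see \citet{li21} for bounded domains.

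Take $K=d_0=d_1=1$, and set the errors and the higher-frequency series to zero. Let the low-frequency predictor $z[t]$ be i.i.d.\ uniform on $(0,1)$, and let
\[
y[t]=\phi(z[t-1]),\qquad \phi(z)=\sum_{k\ge1}k^{-2}2^{-k}\sin(2^k\pi z).
\]
The function $\phi$ is bounded and Lipschitz, so we may take $\mathcal P=\{(1,1)\}$. It is not in $H$, because $\sum_k2^{k/2}k^{-4}=\infty$. The process is $1$-dependent and $\theta_{\infty,T}\le2U_x$. Choose $\nu_0<1$ and $\bar L_j=3$. Then the depths are fixed and the right side of \eqref{eq:wzl} tends to zero.

For $m\in\cF$, fix the lagged response $y$ and center the third network at $z=0$. Its neurons take the form \eqref{eq:neuron}, with $u$ a function of $z$. We may clip $\tau$ so that $|\tau|\le\sup|u|\lesssim\|u\|_H$. Hence each neuron increases the $H$-norm by at most a constant factor. Since $H$ is a Hilbert space, a weight matrix multiplies the $\ell_2$-sum of these norms by at most its spectral norm. Therefore $z\mapsto m(y,z)-m(y,0)$ lies in a closed ball of $H$ of radius $c^{L_3+1}M_3$, whatever the widths.

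This ball is compact in $L^2(0,1)$. Its sum with the constant functions is thus closed, and it does not contain $\phi$. Since $y[t-1]$ and $z[t-1]$ are independent, $\inf_{m\in\cF}\cE(m)$ is bounded below by a positive number that does not depend on $T$. So \eqref{eq:wzl} fails for large $T$.

\end{document}
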